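# Utility-Power Efficiency Versus Delay in Fog Networks with Orthogonal Links: An Asymptotic Law with Universal Constants

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lyapunov scheduling brings a fog network within $O(1/V)$ of its optimal utility-power efficiency with backlog $O(V)$. This does not tell how much backlog is necessary, or how that amount depends on the network. We answer both questions up to absolute constants, for networks with bounded i.i.d. states, a nondegenerate optimum, and orthogonal power-controlled links whose availability does not depend on the queues. As the permitted average backlog $D$ grows, the least efficiency loss lies between two constant multiples of $H^2/(P^*D^2)$. Here $P^*$ is the power at the optimum, and $H$ is the value of an explicit convex program involving a graph Laplacian and a covariance matrix. The two constants do not depend on the size, topology or statistics of the network. The upper bound is attained by an online policy that knows the statistics and uses finite buffers of total size $D$. In this limit, a worst-case backlog guarantee therefore costs only a universal factor more than an average one. A second formula covers any prescribed proportions of buffer sizes.

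## I. Introduction

In a fog network, wireless devices (WDs) hand their computation to nearby Fog Nodes. Radio power and processor power are convex in the rate, so a scheduler saves power by absorbing fluctuations in queues and by spreading them over neighboring nodes. A designer needs to know how much delay a given efficiency requires, how large the buffers must be, and what is gained by connecting more nodes.

Ebadi and Shah-Mansouri [1] measure such a network by its utility per unit power. Using Lyapunov optimization [2], they state an $[O(1/V),O(V)]$ trade-off between efficiency and backlog. They examine the effect of the numbers of Fog Nodes and WDs by simulation.

For power minimization, the dependence on $V$ has been studied closely. Berry and Gallager [3] showed that excess power $1/V$ on a fading link requires delay $\Omega(\sqrt V)$. Neely [4] extended this to downlinks and achieved $O(\sqrt V\log V)$. Huang and Neely [5] obtained $O(\sqrt V\log^2V)$ in general networks with a smooth dual function, dropping a small fraction of packets. These results do not determine how the coefficient of $\sqrt V$ depends on the network. Khanna [6] gives network-independent competitive ratios for the sum of delay and energy, a criterion that does not resolve the small excess over minimum power.

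The difficulty in a large network is that every queue must stay nonnegative and below its capacity. Linear-quadratic control handles variances, but turning variances into hard limits by a tail bound loses a logarithm. Such losses have been avoided in special geometries. Shor's offline matching theorem [7], [8] bounds one coordinate of a planar matching in the worst case and the other on average. Kanoria [9] controls inventories on a line by hierarchical feedback. We show that no loss occurs on any weighted graph.

Our results assume bounded i.i.d. states, orthogonal links with queue-independent availability, and the nondegeneracy conditions of Section III. The contributions are as follows:

- We determine the efficiency-delay trade-off as $D\to\infty$, up to factors that are the same for all networks. The lower bound holds for every online policy with average backlog $D$. The upper bound uses known statistics and buffers of total size $D$.

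- We give a formula of the same accuracy for arbitrary prescribed proportions of buffer sizes, including identical buffers.

- We evaluate the law on homogeneous lattices. Pooling reduces the backlog per node in proportion to the number of Fog Nodes, up to an explicit saturation point. A ring pays a logarithmic factor that a planar network avoids.

The proofs truncate the drift of a dual price process. Splitting a dual variable into a bounded part and a part of small support is an idea from Calderón–Zygmund theory and interpolation [10], [11]. Our dyadic layers resemble those of Maz'ya [12]. What is needed here is a truncation that is causal and does not increase the energy of any graph Laplacian.

Section II describes the model and Section III formulates the problem. Section IV constructs the scheduler, and Section V states its performance and the converse. Section VI evaluates the law, and Section VII concludes. The proofs are in the Appendix.

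## II. System Model

The network has a set $\mathcal M$ of Fog Nodes, a set $\mathcal N$ of WDs, and a Fog Control Node of constant power $C_0>0$. The state $\omega(t)$ of slot $t$ consists of the arrivals $A_i(t)\ge0$, with means $\lambda_i>0$, and the noise-normalized channel gains $G_{ij}(t)\ge0$. States are bounded and i.i.d. over slots. Within a slot, their entries may have any joint law. An *online* policy may use current and past states, their law, and private randomness.

### A. Execution Model

Fog Node $j$ executes $\mu_j(t)\in[0,\mu^{\max}]$ bits in slot $t$ and consumes power $\kappa\mu_j(t)^3$.

### B. Computation Offloading and Wireless Transmission Model

With transmit power $P_{ij}(t)\in[0,P^{\max}]$, WD $i$ sends

$$C_{ij}(t)=W\ln\big(1+G_{ij}(t)P_{ij}(t)\big)$$

bits to Fog Node $j$. Links do not interfere, and an unavailable link has $G_{ij}=0$. Any association rule based on the current positions and fading, including one that respects antenna limits, can be absorbed into the law of $G$. In [1] the association also depends on the queues. That option is not covered here.

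### C. Queueing Model

WD $i$ admits $a_i(t)\in[0,A_i(t)]$ bits. The queues start empty and evolve as

$$S_i(t+1)=S_i(t)-\sum_jC_{ij}(t)+a_i(t),\qquad Q_j(t+1)=Q_j(t)-\mu_j(t)+\sum_iC_{ij}(t),$$

subject to $\sum_jC_{ij}(t)\le S_i(t)$ and $\mu_j(t)\le Q_j(t)$. Admitted data are never discarded.

A *schedule* $x=(P_{ij},\mu_j)$ has power $P(x)=\sum P_{ij}+\kappa\sum\mu_j^3$. Its net outflow vector $d(x,\omega)$ has entry $\sum_jC_{ij}$ at WD $i$ and entry $\mu_j-\sum_iC_{ij}$ at Fog Node $j$.

## III. Performance Metrics and Problem Formulation

A bar denotes an expected average over the first $t$ slots. Each utility $U_i$ is increasing, concave and twice continuously differentiable, with $U_i(0)=0$. The utility-power efficiency is

$$\eta=\liminf_{t\to\infty}\eta(t),\qquad \eta(t)=\frac{\sum_iU_i(\bar a_i)}{C_0+\bar P}.$$

The average backlog is $\limsup_t(\sum_i\bar S_i+\sum_j\bar Q_j)$. We use this total, rather than the per-tier means of [1], because Little's law relates it directly to delay.

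Let $\eta^*$ be the best efficiency of a *static* policy, whose decisions depend only on $\omega(t)$ and whose flows need only balance in the mean. We study the infimum of $\eta^*-\eta$ over three classes of online policies:

- $\Delta_{\rm av}(D)$: the average backlog is at most $D$.
- $\Delta_{\rm buf}(B)$: each queue always stays within its entry of the vector $B$ of buffer sizes.
- $\Delta_{\rm tot}(D)$: the same, where the buffer sizes may be chosen freely with sum at most $D$.

For a vector $w$ of prices, one per queue, define

$$\varphi(w,\omega)=\max_x\{w\cdot d(x,\omega)-\eta^*P(x)\},\qquad \Phi(w)=\mathbb E\varphi(w,\omega).$$

The maximizer is given by the clipped expressions

$$P_{ij}=\left[\frac{W(w_i-w_j)}{\eta^*}-\frac1{G_{ij}}\right]_0^{P^{\max}},\qquad \mu_j=\left[\sqrt{\frac{w_j^+}{3\eta^*\kappa}}\right]_0^{\mu^{\max}}. \tag{1}$$

By Dinkelbach's transformation [13] and Lagrange duality, an optimal static policy uses (1) at some prices $w^*$. We mark its quantities with a star, and write $P^*$ for its mean power including $C_0$. Its throughputs $a_i^*$ satisfy

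$$\nabla\Phi(w^*)=\mathbb E d^*=(a^*,0),\qquad \sum_iU_i(a_i^*)=\eta^*P^*.$$

We call the network *nondegenerate* if the following hold.

1. Every Fog Node has $0<\mu_j^*<\mu^{\max}$.
2. At $w^*$, each unclipped power in (1) equals $0$ or $P^{\max}$ with probability zero. Every WD has a link with $\Pr\{0<P_{ij}^*<P^{\max}\}>0$.
3. Every WD is either *fully admitted*, with $a_i^*=\lambda_i$ and $w_i^*<U_i'(a_i^*)$, or *throttled*, with $0<a_i^*<\lambda_i$ and $w_i^*=U_i'(a_i^*)$.
4. The matrix $\Sigma$ defined next is nonzero.

Let $\mathcal K$ consist of the Fog Nodes and the fully admitted WDs, and let $n=|\mathcal K|$. Vectors on $\mathcal K$ are extended by zero when needed. The static policy produces centered queue increments $\xi(t)=\big((A(t),0)-d^*(t)\big)_{\mathcal K}$. Let $\Sigma$ be their covariance matrix.

Near $w^*$, the outflow of (1) is Lipschitz in $w$, uniformly in $\omega$. It is almost surely differentiable at $w^*$. Hence $\nabla\Phi$ is differentiable at $w^*$, and the restriction $L$ of the Hessian to $\mathcal K$ satisfies

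$$\theta^TL\theta=\sum_{i,j}c_{ij}(\theta_i-\theta_j)^2+\sum_{j\in\mathcal M}\gamma_j\theta_j^2,\qquad c_{ij}=\frac{W\Pr\{0<P_{ij}^*<P^{\max}\}}{w_i^*-w_j^*},\qquad \gamma_j=\frac{\mu_j^*}{2w_j^*}.$$

Here $c_{ij}=0$ when the probability vanishes. Thus $L$ is a positive definite *grounded Laplacian*:

$$\theta^TL\theta=\sum_ec_e(\nabla_e\theta)^2,\qquad c_e>0, \tag{2}$$

where each $\nabla_e\theta$ is a coordinate of $\theta$ or a difference of two coordinates.

For a diagonal matrix $\Lambda\succeq0$, let $X(\Lambda)$ be the unique positive semidefinite solution of $XLX=\Lambda$. Put $F(\Lambda)=\operatorname{tr}(\Sigma X(\Lambda))$, so that $F(s\Lambda)=\sqrt s\,F(\Lambda)$. The two quantities that govern the trade-off are

$$H=\inf_{b>0,\ \sum b_j=1}F\big(\operatorname{diag}(b)^{-1}\big)=\inf_{b>0,\ \sum b_j=1}\frac2\pi\int_0^\infty\operatorname{tr}\Big[\Sigma\big(L+s^2\operatorname{diag}(b)\big)^{-1}\Big]ds, \tag{3}$$

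$$\Gamma(b)=\max\Big\{F(\Lambda)^2:\ \sum_{j\in\mathcal K}\Lambda_jb_j^2\le1\Big\}. \tag{4}$$

Both are positive. The integral form follows from (12) below, and shows that (3) is a convex program.

Finally, define the nonnegative *regret* of a slot by

$$r(t)=\varphi(w^*,\omega)-w^*\cdot d(x,\omega)+\eta^*P(x)+\sum_i\big(U_i'(a_i^*)-w_i^*\big)(A_i-a_i).$$

***Lemma 1:*** In a nondegenerate network, every policy with finite average backlog satisfies, as $t\to\infty$,

$$(\eta^*-\eta(t))(C_0+\bar P)=\bar r+\rho+o(1),\qquad 0\le\rho=O(|\bar a-a^*|^2).$$

Moreover, $C_0+\bar P=P^*+O(\sqrt{\bar r})$.

Proof: See Appendix A. □

Throughout, $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the network.

## IV. Online Task Scheduling with Finite Buffers

The scheduler plans queue levels once per block of slots, and follows the plan by adjusting the prices in (1).

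### A. Planning the Queue Levels

Let $\zeta(1),\dots,\zeta(T)$ be i.i.d. centered vectors with covariance $\Sigma$ such that

$$(\mathbb E|\theta\cdot\zeta(1)|^8)^{1/8}\le2\,(\mathbb E|\theta\cdot\zeta(1)|^2)^{1/2}\quad\text{for all }\theta. \tag{5}$$

Gaussian vectors satisfy (5) with constant $105^{1/8}<2$. By convergence of moments, (5) also holds for $\tau^{-1/2}\sum_{t<\tau}\xi(t)$ when $\tau$ is large.

Let $\mathcal H$ be the Hilbert space of square-integrable real sequences $f(1),\dots,f(T)$ in which $f(k)$ is a function of $\zeta(1),\dots,\zeta(k)$. Its inner product is $\langle f,g\rangle=\frac1T\sum_k\mathbb Ef(k)g(k)$. The norms $\|\cdot\|_p$ and the measure of a set refer to the same average over time and outcomes. For vector processes, inner products are summed over coordinates.

A *plan* is a process $y=(y_j)_{j\in\mathcal K}\in\mathcal H^n$. Put $y(0)=0$ and $(\partial y)(k)=y(k)-y(k-1)$. The correction that the plan requires, and its cost, are

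$$u=\zeta-\partial y,\qquad J(y)=\langle u,L^{-1}u\rangle.$$

***Theorem 1:*** Let $L$ be any positive definite matrix of the form (2), let $\Sigma\ne0$, and assume (5). Let $\beta>0$ and let $b$ be a positive vector.

1. Some plan has $\sum_j\|y_j\|_\infty\le\beta$ and $J(y)\le CH^2/\beta^2$.
2. Some plan has $\|y_j\|_\infty\le\beta b_j$ for all $j$ and $J(y)\le C\Gamma(b)/\beta^2$.
3. Suppose $\beta\ge\beta_0(L,\Sigma,b)$ and $T\ge\beta^3$. Every plan with $\sum_j\|y_j\|_1\le\beta$ has $J(y)\ge H^2/(C\beta^2)$. Every plan with $\|y_j\|_2\le\beta b_j$ for all $j$ has $J(y)\ge\Gamma(b)/(C\beta^2)$.

Proof: See Appendices B and C. □

Fix large $\beta$ and $T$, independent of $D$, and put $\tau=\lfloor(D/\beta)^2\rfloor$. Let $\zeta$ have the law of a normalized sum of $\tau$ copies of $\xi$.

For a total buffer budget $D$, take the plan of part 1 with parameter $\beta/4$, and put $\varepsilon=1/(24(|\mathcal M|+|\mathcal N|))$. For prescribed buffers $Db$, take the plan of part 2 with parameter $\beta/4$, and put $\varepsilon=\min_jb_j/24$. Restart the plan every $T$ steps. This gives targets $z(k)=\sqrt\tau\,y(k)$ for all $k\ge0$.

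Queue $j\in\mathcal K$ gets a buffer of size $2\sqrt\tau\|y_j\|_\infty+12\varepsilon D$, initially half filled with dummy data. A throttled WD gets a buffer of size $\varepsilon D$, initially full of dummy data. These sizes meet the budget. Let $Z(t)$ be the vector of contents on $\mathcal K$, measured from the buffer midpoints. Dummy data are only an accounting device, since omitting them lowers both backlog and power.

### B. Transmission Power and CPU Scheduling

Round $k$ steers $Z$ to $z(k-1)$ through attempts of levels $m=0,1,\dots$.

An attempt of level $m$ lasts $\tau_m=\lceil4^{-m}\tau\rceil$ slots. It uses (1) at constant prices $w^*+\theta$. The shift $\theta\in\mathbb R^{\mathcal K}$ is chosen so that the mean path of $Z$ is the straight line from its present value to the target.

The attempt is aborted as soon as some coordinate deviates from this line by more than $2^{-m/2}\varepsilon D$. The next level then begins. A completed attempt ends the round.

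If a level with $\tau_m<D^{3/2}$ is called for, the scheduler performs a *recovery* instead. It suspends admission, empties the Fog Nodes, and drains the WDs at rates that the Fog Nodes can serve. It then uses dummy data to set $Z$ to the target and to refill the throttled WDs. This takes $O(D)$ slots in expectation and ends the round.

The planner's input $\zeta(k)$ is $\tau^{-1/2}\sum\xi(t)$, summed over the level-0 attempt of round $k$. If that attempt is aborted, independent simulated samples complete the sum. The inputs are therefore i.i.d.

### C. Data Admission

Outside recoveries, a fully admitted WD admits everything. A throttled WD admits as much as fits in its buffer, and pads its transmissions with dummy data if it runs short.

## V. Long-Term Theoretical Performance Analysis

***Theorem 2:*** There is an absolute constant $C$ such that every nondegenerate network of Section II has the following properties.

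*1) Average backlog and total buffer space obey the same law:*

$$\frac{H^2}{CP^*}\le\liminf_{D\to\infty}D^2\Delta_{\rm av}(D)\le\limsup_{D\to\infty}D^2\Delta_{\rm tot}(D)\le\frac{CH^2}{P^*}.$$

*2) For every positive vector $b$ of buffer proportions:*

$$\frac{\Gamma(b)}{CP^*}\le\liminf_{D\to\infty}D^2\Delta_{\rm buf}(Db)\le\limsup_{D\to\infty}D^2\Delta_{\rm buf}(Db)\le\frac{C\Gamma(b)}{P^*}.$$

The scheduler of Section IV attains both upper bounds.

Proof: See Appendices D and E. □

For large $V$, an efficiency loss of $1/V$ thus requires an average backlog of order $H\sqrt{V/P^*}$, and buffers of that total order suffice. How large $V$ must be may depend on the network.

The Laplacian form of $L$ is essential. Let the rows of an $n\times k$ matrix $Y$ form a $\frac12$-net of the unit sphere in $\mathbb R^k$, with $n\le5^k$. Take $\Sigma=YY^T$ and $L=YY^T+\delta I$. The inequality $(Y^TXY)^2\preceq Y^T\Lambda Y$ gives $\Gamma(\mathbf 1)\le k$. As $\delta\to0$, any weak limit of plans with bounded cost and $|y_j|\le\beta$ has the form $Yy'$ with $|y'|\le2\beta$. For large $\beta$ and $T$, Lemma 6 below, applied in $\mathbb R^k$, bounds its cost below by $k^2/(100\beta^2)$. So for general positive definite $L$, part 2 of Theorem 1 fails by a factor of at least order $\log n$.

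## VI. Evaluation

We evaluate (3) analytically in two cases.

If every WD is throttled, then $\mathcal K=\mathcal M$ and $L$ is diagonal. Minimizing over $b$ gives

$$H=\Big(\sum_{j\in\mathcal M}\big(\Sigma_{jj}/\sqrt{L_{jj}}\big)^{2/3}\Big)^{3/2}.$$

Identical Fog Nodes then contribute separately, and there is no pooling gain.

When the WDs are fully admitted, the geometry matters. Place $M$ Fog Nodes at the vertices of a $k$-dimensional discrete torus with equal sides of length at least 3. Place one WD on each edge, with links to its two ends.

***Corollary 1:*** Suppose this network is nondegenerate, all WDs are fully admitted, $c_{ij}=c$ on all links, $\gamma_j=\gamma\le c$, and $\sigma^2I\preceq\Sigma\preceq K\sigma^2I$. As $V\to\infty$, the least average backlog per Fog Node for loss $1/V$ is of order $\sigma^2h\sqrt{VM/P^*}$, where

$$h=\frac1{M\sqrt\gamma}+\frac1{\sqrt c}\times\begin{cases}1+\ln\min\{M,\sqrt{c/\gamma}\},&k=1,\\ 1,&k\ge2.\end{cases}$$

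The same holds for buffer space per Fog Node. The implied constants depend only on $k$ and $K$.

Proof: See Appendix F. □

The ratio $c/\gamma$ is large when varying a radio rate is cheap compared with varying a processor rate. For fixed per-node parameters, the backlog per node of a planar network falls like $1/M$ until $M$ is about $\sqrt{c/\gamma}$, and then stays level. A ring levels off higher, by a factor of order $1+\ln(c/\gamma)$.

## VII. Conclusions

For nondegenerate fog networks with bounded i.i.d. states and orthogonal links of queue-independent availability, one convex program gives the asymptotic efficiency-delay trade-off up to universal factors. The same program gives the total buffer space required.

The scheduler uses the state distribution, and its plan solves a convex stochastic program that we do not claim can be solved efficiently. Queue-dependent association, time-correlated mobility, and bounds for moderate $D$ that are uniform in the network remain open.

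## VIII. Appendix

### A. Proof of Lemma 1

Queue increments are bounded. A finite average backlog therefore forces the expected backlog at time $t$ to be $O(\sqrt t)$, and so $\bar d=(\bar a,0)+o(1)$.

We have $\Phi(w^*)=w^*\cdot(a^*,0)-\eta^*(P^*-C_0)$ and $(U_i'(a_i^*)-w_i^*)(\lambda_i-a_i^*)=0$. Averaging the regret gives

$$\bar r=\eta^*(C_0+\bar P-P^*)+\sum_iU_i'(a_i^*)(a_i^*-\bar a_i)+o(1).$$

The identity follows with $\rho=\sum_i[U_i(a_i^*)+U_i'(a_i^*)(\bar a_i-a_i^*)-U_i(\bar a_i)]$.

Transmit power is strongly convex in the rate, because the gains are bounded. The CPU contribution to $r$ is $\eta^*\kappa\sum_j(\mu_j+2\mu_j^*)(\mu_j-\mu_j^*)^2$. Hence $|d-d^*|^2=O(r)$. Since $\eta^*|P(x)-P(x^*)|\le r+|w^*\cdot(d-d^*)|$ and $r$ is bounded, the last claim follows. □

### B. Lemmas on Price Processes

The operator $\partial$ is a bounded bijection of $\mathcal H$. So is its adjoint,

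$$(\partial^*f)(k)=f(k)-\mathbb E[f(k+1)\mid\zeta(1),\dots,\zeta(k)],\qquad f(T+1)=0.$$

For $\psi\in\mathcal H^n$, put $\mathcal E(\psi)=\langle\psi,L\psi\rangle=\sum_ec_e\|\nabla_e\psi\|_2^2$. Every plan satisfies

$$\langle\psi,\zeta\rangle=\langle\partial^*\psi,y\rangle+\langle\psi,u\rangle. \tag{6}$$

Let $\Pi$ be the projection onto a closed convex subset of $\mathcal H$ that contains $0$. Such projections are firmly nonexpansive:

$$\|\Pi f-\Pi g\|_2^2+\|(f-\Pi f)-(g-\Pi g)\|_2^2\le\|f-g\|_2^2.$$

Apply the same $\Pi$ to every coordinate of $\psi$, and sum this inequality over the terms of (2). This gives

$$\mathcal E(\Pi\psi)+\mathcal E(\psi-\Pi\psi)\le\mathcal E(\psi). \tag{7}$$

***Lemma 2:*** For $s>0$, let $\Pi_s$ be the projection onto $\{f:\|\partial^*f\|_\infty\le s\}$. Then $\|\partial^*\Pi_sf\|_1\le\|\partial^*f\|_1$. Moreover, $f-\Pi_sf$ is supported on a set of measure at most $2\|\partial^*f\|_1/s$.

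Proof: Write $f-\Pi_sf=\partial v$ and $g=\partial^*\Pi_sf$. Since $\partial^*$ is onto, the variational inequality for the projection says that $\langle v,g'-g\rangle\le0$ for all $g'\in\mathcal H$ with $|g'|\le s$. Thus $g=s\operatorname{sign}v$ wherever $v\ne0$.

Put $\chi=\operatorname{sign}g$, with $\chi(0)=v(0)=0$. Each $\chi(k)$ is a subgradient of the absolute value at $v(k)$, so $(\partial v)(\partial\chi)\ge0$ pointwise. Therefore

$$\|g\|_1=\langle g,\chi\rangle=\langle\partial^*f,\chi\rangle-\langle\partial v,\partial\chi\rangle\le\|\partial^*f\|_1.$$

The set $\{v\ne0\}$ has measure at most $\|g\|_1/s$. Finally, $(\partial v)(k)$ vanishes unless $v(k)$ or $v(k-1)$ is nonzero. □

***Lemma 3:*** For every diagonal $\Lambda\succeq0$, there is a plan $y$ with correction $u=Lp$ such that

$$\sum_j\Lambda_j\|y_j\|_8^2\le CF(\Lambda),\qquad \sum_ec_e\|\nabla_ep\|_8^2\le CF(\Lambda).$$

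Proof: Let $X=X(\Lambda)$, and use the linear feedback

$$y(k)=(I+LX)^{-1}\big(y(k-1)+\zeta(k)\big),\qquad p=Xy.$$

Then $u=Lp$ and $p^TLp=y^T\Lambda y$. With $|v|_X^2=v^TXv$,

$$\mathbb E|y(k-1)|_X^2+F(\Lambda)=\mathbb E|y(k)+LXy(k)|_X^2\ge\mathbb E|y(k)|_X^2+2\,\mathbb E\,y(k)^T\Lambda y(k).$$

Continue the recursion for all $k\ge1$. Telescoping bounds every time average of $\mathbb E\,y^T\Lambda y$ by $F(\Lambda)/2$.

The variance of any fixed linear functional of $y(k)$ is nondecreasing in $k$. Hence both claimed inequalities hold with each squared norm replaced by the supremum over $k$ of the corresponding variance.

Each such functional is a sum of independent centered terms $Y_s$ that are linear in $\zeta(s)$. The Marcinkiewicz–Zygmund inequality $\|\sum Y_s\|_{L^8}^2\le C\sum\|Y_s\|_{L^8}^2$ and (5) finish the proof. □

The next lemma is the main step. It shows that prices with a small mean absolute drift can be replaced by prices with a bounded drift, losing little of their correlation with the noise.

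***Lemma 4:*** Let $\psi\in\mathcal H^n$ vanish outside $S\subseteq\mathcal K$, and let $\|\partial^*\psi_j\|_1\le\nu$ for all $j$, where $\nu>0$. For any positive vector $b$, put

$$\Lambda=\operatorname{diag}(\nu1_S/b),\qquad R=\Big(\nu\sum_{j\in S}b_j+\mathcal E(\psi)\Big)^{1/2}F(\Lambda)^{1/2}.$$

Then $|\langle\psi,\zeta\rangle|\le CR$. Moreover, for each integer $l\ge0$ there is $\psi^l\in\mathcal H^n$ with

$$\max_j\|\partial^*\psi^l_j\|_\infty\le2^l\nu,\qquad \mathcal E(\psi^l)\le\mathcal E(\psi),\qquad |\langle\psi-\psi^l,\zeta\rangle|\le C2^{-l/8}R.$$

Proof: If $R=0$, then $\zeta$ vanishes on $S$, since $X(\Lambda)$ is positive definite there, and we take $\psi^l=0$. Assume $R>0$.

The sets in Lemma 2 increase with $s$ and have dense union, so $\Pi_s\psi\to\psi$. Choose $I>l$ so that $\psi^I=\Pi_{2^I\nu}\psi$ satisfies $|\langle\psi-\psi^I,\zeta\rangle|\le2^{-l/8}R$. For $i=I-1,\dots,0$, define

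$$\psi^i=\Pi_{2^i\nu}\psi^{i+1},\qquad \delta^i=\psi^{i+1}-\psi^i.$$

All these processes vanish outside $S$. By (7), their energies are at most $\mathcal E(\psi)$.

Lemma 2 gives $\|\partial^*\delta^i_j\|_1\le2\nu$, and by construction $\|\partial^*\delta^i_j\|_\infty\le3\cdot2^i\nu$. Lemma 2 also shows that each $\nabla_e\delta^i$ is supported on a set of measure at most $4\cdot2^{-i}$. By Hölder's inequality,

$$\|\partial^*\delta_j^i\|_{8/7}\le C2^{i/8}\nu,\qquad \|\nabla_e\delta^i\|_{8/7}\le C2^{-3i/8}\|\nabla_e\delta^i\|_2. \tag{8}$$

Take the plan of Lemma 3 for the weights $2^i\Lambda$. It satisfies

$$\sum_{j\in S}\frac\nu{b_j}\|y_j\|_8^2\le C2^{-i/2}F(\Lambda),\qquad \sum_ec_e\|\nabla_ep\|_8^2\le C2^{i/2}F(\Lambda). \tag{9}$$

Now apply (6), Hölder's inequality and (8), followed by Cauchy–Schwarz and (9):

$$\begin{aligned}|\langle\delta^i,\zeta\rangle|&\le C2^{i/8}\sum_{j\in S}\nu\|y_j\|_8+C2^{-3i/8}\sum_ec_e\|\nabla_e\delta^i\|_2\|\nabla_ep\|_8\\&\le C\big(2^{i/8-i/4}+2^{-3i/8+i/4}\big)R\le C2^{-i/8}R.\end{aligned} \tag{10}$$

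Summing over $i\ge l$ proves the claim about $\psi^l$. The process $\psi^0$ itself satisfies (8) with $i=0$, and hence (10). This gives $|\langle\psi,\zeta\rangle|\le CR$. □

***Lemma 5:*** Let $b$ be a positive vector. For finitely many integers $m$, let $\Lambda_m=\operatorname{diag}(2^m1_{S_m}/b)$ with $S_m\subseteq\mathcal K$. Then

$$\sum_mF(\Lambda_m)\le24\,F\Big(\sum_m\Lambda_m\Big). \tag{11}$$

Proof: For a diagonal $\Lambda$ with support $S$ and for $s>0$, put $g=s^2\Lambda_S^{-1}$ and $N=(L_S+g)^{-1}$. Here the subscript denotes a principal submatrix, and matrices are extended by zero. Diagonalizing $E=\Lambda_S^{1/2}L_S\Lambda_S^{1/2}$ gives

$$X(\Lambda)=\Lambda_S^{1/2}E^{-1/2}\Lambda_S^{1/2}=\frac2\pi\int_0^\infty N\,ds=\frac4\pi\int_0^\infty NgN\,ds. \tag{12}$$

Let $g_m,N_m$ correspond to $\Lambda_m$, and $g,N$ to their sum. By (12), it suffices to show $\sum_mN_mg_mN_m\preceq12N$ for each $s$. An operator and its adjoint have equal norms, so this is equivalent to

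$$v^T(L+g)v\le12\sum_m|f_m|_{g_m}^2,\qquad v=\sum_mv_m,\quad v_m=N_mg_mf_m, \tag{13}$$

for all vectors $f_m$ supported on $S_m$.

Suppose first that all $f_m\ge0$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $v_m\ge0$. Pairing $(L_{S_m}+g_m)v_m=g_mf_m$ with $v_m$ gives $|v_m|_{g_m}\le|f_m|_{g_m}$.

We also have $(L+g)v_m\le g_mf_m$ entrywise. On $S_m$ this holds because $g\le g_m$. Outside $S_m$ the left side is nonpositive. For $m\le m'$, it follows that

$$v_m^T(L+g)v_{m'}\le v_m^Tg_{m'}f_{m'}\le2^{-(m'-m)/2}|f_m|_{g_m}|f_{m'}|_{g_{m'}},$$

because $g_{m'}=2^{m-m'}g_m$ on $S_m\cap S_{m'}$.

Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we obtain (13) with constant 6. Splitting general $f_m$ into positive and negative parts costs a factor of 2. □

***Lemma 6:*** Fix any positive definite $L$ and constants $a,v>0$. Let $\beta$ be sufficiently large and $T\ge\beta^3$. Suppose that $0\le\Lambda_j\le a\beta^{-2}$ and $\|y_j\|_2\le a\beta$ for all $j$, that $\sum_j\Lambda_j\|y_j\|_2^2\le1$, and that $F(\Lambda)\ge v/\beta$. Then $J(y)\ge v^2/(25\beta^2)$.

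Proof: Here $X=X(\Lambda)=O(1/\beta)$. From $y(k)+u(k)=y(k-1)+\zeta(k)$ we get

$$F(\Lambda)=\mathbb E|y(k)|_X^2-\mathbb E|y(k-1)|_X^2+2\,\mathbb E\,y(k)^TXu(k)+\mathbb E|u(k)|_X^2.$$

Multiply by $(T+1-k)/T^2$ and sum over $k$. Since $|y^TXu|\le|y|_\Lambda|u|_{L^{-1}}$,

$$\frac v{2\beta}\le O(\beta/T)+2\sqrt J+O(J/\beta).$$

For large $\beta$, this is impossible if $J<v^2/(25\beta^2)$. □

### C. Proof of Theorem 1

Let $y$ minimize $J$ over a closed, bounded, convex set $\mathcal C\subset\mathcal H^n$, and put $\psi=L^{-1}u$. Then $J(y)=\mathcal E(\psi)$. First-order optimality says that $y$ maximizes $\langle\partial^*\psi,\cdot\rangle$ over $\mathcal C$. Hence (6) gives

$$\Omega:=\langle\psi,\zeta\rangle=\mathcal E(\psi)+\max_{y'\in\mathcal C}\langle\partial^*\psi,y'\rangle. \tag{14}$$

For the upper bounds we may assume $\psi\ne0$.

*Part 1.* Take $\mathcal C=\{\sum_j\|y_j\|_\infty\le\beta\}$. Then $\Omega=\mathcal E(\psi)+\beta\nu$, where $\nu=\max_j\|\partial^*\psi_j\|_1$.

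By (3), there is a positive vector $b'$ with sum $\beta$ and $F(\operatorname{diag}(\nu/b'))\le2\sqrt{\nu\beta}\,H/\beta$. In Lemma 4, with this vector and $S=\mathcal K$, we then have

$$R\le\Omega^{3/4}(2H/\beta)^{1/2}. \tag{15}$$

The lemma gives $\Omega\le CR$. Therefore $J\le\Omega\le CH^2/\beta^2$.

*Part 2.* Since $\Gamma(\beta b)=\Gamma(b)/\beta^2$, we may take $\beta=1$. Let $\mathcal C=\{\|y_j\|_\infty\le b_j\text{ for all }j\}$. Then $\Omega=\mathcal E(\psi)+\sum_jb_j\nu_j$, where $\nu_j=\|\partial^*\psi_j\|_1$.

The $\nu_j$ may differ widely, while (7) requires the same projection at every node. We therefore split $\psi$ into layers first.

Set $\psi^{(m)}=\psi$ when $2^m\ge\max_j\nu_j$. Proceeding downward, obtain $\psi^{(m)}$ by projecting each coordinate of $\psi^{(m+1)}$ onto $\{f:\|\partial^*f\|_1\le2^m\}$. The layer $\phi^m=\psi^{(m+1)}-\psi^{(m)}$ vanishes outside $S_m=\{j:\nu_j>2^m\}$, and satisfies $\|\partial^*\phi^m_j\|_1\le3\cdot2^m$. By (7) and a geometric sum,

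$$\sum_m\mathcal E(\phi^m)\le\mathcal E(\psi)\le\Omega,\qquad \sum_m2^m\sum_{j\in S_m}b_j\le2\sum_jb_j\nu_j\le2\Omega.$$

As $m\to-\infty$, the processes $\psi^{(m)}$ stay bounded in $L^2$. They tend to zero in $L^1$, because $(\partial^*)^{-1}$ is bounded on $L^1$. Hence $\langle\psi^{(m)},\zeta\rangle\to0$, and $\Omega=\sum_m\langle\phi^m,\zeta\rangle$.

Let $\Lambda_m=\operatorname{diag}(2^m1_{S_m}/b)$. Lemma 4 for each layer, followed by Cauchy–Schwarz, gives

$$\Omega\le C\Omega^{1/2}\Big(\sum_mF(\Lambda_m)\Big)^{1/2}.$$

By (11) and (4), every finite partial sum of $\sum_mF(\Lambda_m)$ is at most $24(2\Omega\,\Gamma(b))^{1/2}$. Thus $\Omega\le C\Omega^{3/4}\Gamma(b)^{1/4}$, and $J\le\Omega\le C\Gamma(b)$.

*Part 3.* The second assertion follows from Lemma 6, with $\Lambda$ equal to $\beta^{-2}$ times a maximizer in (4).

For the first assertion, put $\beta'=2^{l+2}\beta$, where the absolute integer $l$ is chosen below. Let $y$ minimize $J$ over $\{\sum_j\|y_j\|_2\le\beta'\}$. Then (14) reads $\Omega=\mathcal E(\psi)+\beta'\nu$, where $\nu=\max_j\|\partial^*\psi_j\|_2$.

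Put $s_j=\|y_j\|_2/\beta'+1/n$ and $\Lambda_j=1/(\beta'^2s_j)$. Then $\sum_j\Lambda_j\|y_j\|_2^2\le1$. Since $\sum_js_j\le2$, we also have $F(\Lambda)\ge H/(\sqrt2\beta')$. Lemma 6 yields

$$\Omega\ge J(y)\ge H^2/(50\beta'^2).$$

Lemma 4 applies to $\psi$ with this $\nu$, and (15) with $\beta'$ now gives $R\le C\Omega$. We can therefore fix an absolute $l$ for which $\langle\psi^l,\zeta\rangle\ge\Omega/2$.

For any plan $y'$ with $\sum_j\|y'_j\|_1\le\beta$, identity (6) gives

$$\Omega/2\le2^l\nu\beta+\sqrt{\mathcal E(\psi^l)J(y')}\le\Omega/4+\sqrt{\Omega J(y')}.$$

Hence $J(y')\ge\Omega/16\ge H^2/(C\beta^2)$. □

### D. Proof of the Upper Bounds in Theorem 2

Let $\Xi$ denote $H^2$ or $\Gamma(b)$, according to the case. In this proof, $K$ and $K'$ are positive constants that depend on the network and $\varepsilon$, but not on $\beta$ or $D$. Limits are taken as $D\to\infty$, with $\beta$ and $T$ fixed.

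*Feasibility.* All targets lie in the box $|z_j|\le\sqrt\tau\|y_j\|_\infty$. Each round starts within $\varepsilon D$ of this box in the maximum norm. Moving along a straight line to a target does not increase the distance to the box. The distance is therefore always at most

$$\varepsilon D+\sum_{m\ge0}2^{-m/2}\varepsilon D+O(\log D)\le5\varepsilon D.$$

So, outside recoveries, the queues in $\mathcal K$ neither overflow nor run short.

An attempt needs a mean increment $v$ per slot with $|v|\le KD/\tau_m\le KD^{-1/2}$. Minimize the convex function $\Phi(w^*+\theta)-\theta\cdot\nabla\Phi(w^*)+\theta\cdot v$ over $\mathbb R^{\mathcal K}$. Since $L\succ0$, a minimizer $\theta=-L^{-1}v+o(|v|)$ exists, and it gives mean increment exactly $v$. The expected regret per slot is

$$\Phi(w^*)-\Phi(w^*+\theta)+\theta\cdot\nabla\Phi(w^*+\theta)=(\tfrac12+o(1))\,v^TL^{-1}v. \tag{16}$$

*Aborted attempts.* By Hoeffding's maximal inequality, an attempt of level $m$ is aborted with conditional probability at most $K\exp(-K'2^m\beta^2)$. By (16), its expected regret is at most $K4^m\beta^2$. All levels $m\ge1$ together thus contribute at most $K\beta^2e^{-K'\beta^2}$ per round.

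The probability of a recovery decays faster than every power of $D$. The same is true of the frequency of padding at a throttled WD. Indeed, its free buffer space is dominated by a reflected walk with bounded steps and conditional drift at most $-(\lambda_i-a_i^*)/2$. Recoveries and padding therefore change regret and flow balance by $o(D^{-2})$ per slot.

*Level-0 attempts.* Suppose the level-0 attempt of round $k$ is completed. The round then ends at

$$Z=z(k-1)+\sqrt\tau\,\zeta(k)+\text{error}.$$

The outflow is Lipschitz in the prices, so the error has second moment $O(\tau|\theta|^2)=o(\tau)$. The next displacement $z(k)-Z$ thus equals $-\sqrt\tau\,u(k)$ up to this error. If the attempt was aborted, the next level-0 attempt still has expected regret at most $K\beta^2$.

By (16), the expected regret of round $k+1$ is at most

$$\mathbb E\,u(k)^TL^{-1}u(k)+K\beta^2e^{-K'\beta^2}+o(1).$$

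A restart of the plan changes one correction in every $T$ by a vector of size $O(\beta)$. By Theorem 1, the first term therefore averages to at most $C\Xi/\beta^2+K\beta^2/T$. Choose $\beta$ and then $T$ large. The average regret per round is then at most $C\Xi/\beta^2$.

Each round lasts at least $\tau$ slots with conditional probability at least $3/4$. So the expected number of rounds beyond the first $2t/\tau$ that start before time $t$ stays bounded as $t\to\infty$. It follows that

$$\limsup_t\bar r\le C\Xi/(\beta^2\tau)\le C\Xi/D^2.$$

*Throughput.* By (16), the time average of $\mathbb E|\theta|$ is $O(1/D)$. Since $Z$ is bounded, its increments average to zero. The relation $v=-L\theta+o(|\theta|)$ then gives $\bar\theta=o(1/D)$.

Because $\nabla\Phi$ is differentiable at $w^*$, the mean outflow of each WD is $a_i^*+o(1/D)$, and so is its throughput. Hence $\rho=o(D^{-2})$ in Lemma 1, and $\eta^*-\eta\le(C\Xi+o(1))/(P^*D^2)$. □

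### E. Proof of the Lower Bounds in Theorem 2

Take online policies with average backlog at most $D$, along a sequence $D\to\infty$ on which $D^2(\eta^*-\eta)$ tends to a finite limit $\ell$. If there is no such sequence, there is nothing to prove. Lemma 1 gives

$$\limsup_t\bar r\le(P^*\ell+o(1))/D^2.$$

Let $q(t)$ be the queue vector on $\mathcal K$. For small $\theta\in\mathbb R^{\mathcal K}$, put

$$e(\theta,\omega)=\varphi(w^*+\theta,\omega)-\varphi(w^*,\omega)-\theta\cdot d^*.$$

Then $0\le e=O(|\theta|^2)$ and $\mathbb Ee=\frac12\theta^TL\theta+o(|\theta|^2)$. For small $\theta$ we also have $\theta_i\le U_i'(a_i^*)-w_i^*$ at every WD. The definition of $\varphi$ then gives, for every decision,

$$r(t)\ge\theta\cdot\big(\xi(t)-q(t+1)+q(t)\big)-e(\theta,\omega(t)). \tag{17}$$

Fix $\beta\ge\beta_0$ and $T\ge\beta^3$, and put $\tau=\lceil(D/\beta)^2\rceil$. Choose a starting time $t_0$ uniformly from a sufficiently long interval, independently of everything else. Consider $T$ consecutive blocks of $\tau$ slots from $t_0$.

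Let $y(k)=q(t_0+k\tau)/\sqrt\tau$. Let $\zeta(k)$ be the normalized sum of $\xi$ over block $k$, and put $u(k)=\zeta(k)-y(k)+y(k-1)$. Then $\mathbb E\sum_j|y_j(k)|\le\beta+o(1)$ for $0\le k\le T$. Each block has expected regret at most $P^*\ell/\beta^2+o(1)$.

Sum (17) over a block with $\theta=\vartheta/\sqrt\tau$. The sum of the terms $e$ has mean tending to $\frac12\vartheta^TL\vartheta$ and variance $O(1/\tau)$. Since (17) holds for all small $\theta$ at once, every finite set $\Theta\ni0$ satisfies

$$\mathbb E\max_{\vartheta\in\Theta}\Big\{\vartheta\cdot u(k)-\tfrac12\vartheta^TL\vartheta\Big\}\le P^*\ell/\beta^2+o(1).$$

The laws of $(y,\zeta)$ are tight, so we may pass to a weak limit. In the limit, the $\zeta(k)$ are i.i.d. $N(0,\Sigma)$. The noises after step $k$ are independent of all variables up to step $k$, because the policies are online.

Apply Fatou's lemma, and then let $\Theta$ increase to a dense set. The limit satisfies

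$$\mathbb E\sum_j|y_j(k)|\le\beta,\qquad \mathbb E\,u(k)^TL^{-1}u(k)\le2P^*\ell/\beta^2.$$

Replace $y$ and $u$ by their conditional expectations given $\zeta(1),\dots,\zeta(T)$. Jensen's inequality preserves both bounds. By the independence just noted, $y$ becomes adapted and $y(0)$ becomes a constant vector.

Resetting $y(0)$ to zero gives a plan, and changes $\sqrt J$ by $O(\beta/\sqrt T)$. Apply part 3 of Theorem 1 and let $T\to\infty$. This yields $P^*\ell\ge H^2/C$.

For buffers $Db$, the same limit also satisfies $|y_j|\le\beta b_j$, so $P^*\ell\ge\Gamma(b)/C$. Finally, $\Delta_{\rm av}\le\Delta_{\rm tot}$ gives the middle inequality of part 1. □

### F. Proof of Corollary 1

Up to the factor $K$, we may take $\Sigma=\sigma^2I$. The objective in (3) is convex and invariant under translations of the torus. We may therefore restrict to invariant $b$, for which every $b_j\le1/M$. By monotonicity of the objective, and by comparison with the uniform choice $b_j=1/n$, where $n=(k+1)M$,

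$$H\asymp\sigma^2\sqrt M\operatorname{tr}L^{-1/2}.$$

A WD $i$ between Fog Nodes $j$ and $j'$ contributes to $\theta^TL\theta$ the amount

$$\tfrac c2(\theta_j-\theta_{j'})^2+2c\big(\theta_i-\tfrac12(\theta_j+\theta_{j'})\big)^2.$$

Replacing $\theta_i$ by the last bracket is a change of variables whose condition number is bounded in terms of $k$. So, up to such constants, $L$ has $kM$ eigenvalues equal to $c$, and $M$ eigenvalues $\gamma+c|m|^2/M^{2/k}$, where $m$ ranges over the centered integer frequencies of the torus.

Summing their inverse square roots gives $\operatorname{tr}L^{-1/2}\asymp Mh$. The frequency $m=0$ supplies the first term of $h$. The remaining sum is harmonic for $k=1$ and has order $M/\sqrt c$ for $k\ge2$. Theorem 2 completes the proof. □
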